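# INSTANCE-OPTIMAL ERROR ENCLOSURES FOR NEWTON-LIKE METHODS UNDER STRICT KANTOROVICH TYPE ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how accurately the first $n$ steps of a Newton-like method in a real Banach space locate the solution. Under Yamamoto's Kantorovich type assumptions, a convex minimization over the steps already taken yields a ball which contains the solution. One feasible point of this minimization reproduces the Moret–Yamamoto error bound.

Suppose that the assumptions hold with a positive margin. Then, apart from one trivial case, the radius of the ball is best possible up to a constant factor at every step of every run. The factor does not depend on the space or the step. In finite dimensions the resulting error bound is asymptotically exact.

Suppose further that the assumptions allow an inexact derivative, and that the approximate derivative is Lipschitz continuous near the solution. If the iterates converge with factor $\lambda>0$, the convergence factor of the radii is bounded in terms of the Green function of the spectrum of the linearized iteration, joined with the disc of radius $\lambda^2$. When $\lambda$ is the spectral radius, this bound is approached arbitrarily closely by suitable starting points, and no extrapolation of the iterates improves on it for all equations.

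AMS Subject Classifications: 65J15, 65G20, 65B05

Key Words: Newton-like methods, a posteriori error bounds, instance optimality, vector extrapolation, Green function

## SIGNIFICANCE AND EXPLANATION

The classical error bounds for Newton-like methods are called sharp when some equation attains them. For the equation actually being solved, they may exceed the error by a fixed factor however long the iteration runs. We ask instead which points could still be the solution, given everything computed so far. When the Kantorovich type assumptions hold with some room to spare, we trap this set between two balls of comparable radii. The outer ball requires no further function evaluations.

## 1. Introduction

Let $F$ be a Fréchet differentiable map from an open convex subset $D_0$ of a real Banach space $X$ into a real Banach space $Y$. We study the approximation of a solution $x^*$ of

$$F(x)=0 \tag{1.1}$$

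by the Newton-like method

$$x_{n+1}=x_n-A(x_n)^{-1}F(x_n),\qquad n\ge 0, \tag{1.2}$$

in which the bounded linear operator $A(x)$ stands in for $F'(x)$.

Error bounds for (1.2) under Kantorovich type assumptions were obtained by Rheinboldt [16], Dennis [7], Miel [10] and Moret [11]. Yamamoto [20] derived them from one principle, arranged them in a chain of inequalities and added sharper members to the chain. Later work, for example [2, 3], refines the constants and the majorizing sequences. For the Newton method, the bounds of Gragg–Tapia [9] and Potra–Pták [14] are attained by a scalar quadratic. These results leave open where such a chain has to end, that is, what the best bound is for a given run.

Let $Z_n$ be the set of solutions of all equations which satisfy the assumptions and agree with the given one in everything evaluated up to step $n$. We construct a point $z_n$ and a number $R_n$ from these data and prove

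$$\bar S(x^*,cR_n)\subseteq Z_n\subseteq \bar S(z_n,R_n), \tag{1.3}$$

where $\bar S(x,r)$ is the closed ball with center $x$ and radius $r$. The right inclusion needs only the assumptions of [20]. The left inclusion needs a positive margin in those assumptions and excludes one trivial case. The constant $c>0$ depends only on the numerical constants in the assumptions and on the margin. Thus the best possible error bound exceeds the true error by an amount comparable to $R_n$. In finite dimensions this excess is $o(\|x_n-x^*\|)$, even if $A$ is discontinuous.

We then find the rate at which $R_n$ decreases, assuming also that an inexact derivative is allowed and that $A$ is Lipschitz continuous near $x^*$. For a run with convergence factor $\lambda>0$, nonlinearity acts as an additional disc of radius $\lambda^2$ in the spectrum of the linearized iteration $T$. If $T$ is compact, $R_n$ has convergence factor $\lambda^2$, so the number of guaranteed digits is doubled. If the spectrum is $[0,\lambda]$, the gain for the worst nearby starting points tends to $\sqrt3$ as $\lambda\to1$. For equations known to be linear, the corresponding gain is unbounded.

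The point $z_n$ is an extrapolation of the type introduced by Anderson [1]. Scieur, d'Aspremont and Bach [17] stabilized such extrapolations by a quadratic penalty, and Barré, Taylor and d'Aspremont [4] by an $\ell_1$ constraint. Sidi [18] bounded the error of reduced rank extrapolation by a linear part plus a quadratic term, under a nondegeneracy assumption. These are upper estimates in Euclidean space. The use of acceleration for error control appears in Brezinski [5], and the set $Z_n$ is a standard object of information-based complexity [19]. For linear equations, the role of the Green function is classical [8, 13]. To our knowledge, the two-sided estimate (1.3) and the nonlinear convergence factor are new.

In §2 we recall Yamamoto's theorem and define $Z_n$. In §3 we give a principle for enclosing the solution and a dual principle for constructing equations with the same data. The optimality theorem is proved in §4, and the convergence factor is determined in §5. Exact arithmetic is assumed throughout.

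## 2. The Convergence Theorem of Yamamoto

Let $x_0\in D_0$ and let $A(x_0)$ be invertible. Assume that, for some constants $K>0$ and $L,\ell,M,m\ge0$ and all $x,y\in D_0$,

$$\|A(x_0)^{-1}(F'(x)-F'(y))\|\le K\|x-y\|, \tag{2.1}$$

$$\|A(x_0)^{-1}(A(x)-A(x_0))\|\le L\|x-x_0\|+\ell, \tag{2.2}$$

$$\|A(x_0)^{-1}(F'(x)-A(x))\|\le M\|x-x_0\|+m. \tag{2.3}$$

Put $\sigma=\max(1,(L+M)/K)$ and $\eta=\|A(x_0)^{-1}F(x_0)\|$, and assume

$$\ell+m<1,\qquad 0<2\sigma K\eta\le(1-\ell-m)^2,\qquad \bar S=\bar S(x_1,t^*-\eta)\subseteq D_0, \tag{2.4}$$

where $t^*$ is the least root of

$$f(t)=\tfrac12\sigma Kt^2-(1-\ell-m)t+\eta .$$

We use the notation

$$g(t)=1-\ell-Lt,\qquad \varphi(t)=1-\ell-m-(L+M)t,$$

$$d_n=\|x_{n+1}-x_n\|,\qquad \Delta_n=\|x_n-x_0\|,\qquad e_n=x_n-x^*,\qquad r_n=\|e_n\| .$$

The following is the part of [20, Theorem 4.1] which we need.

**Theorem 2.1.** Under (2.1)–(2.4), the iteration (1.2) is well defined, $x_n$ lies in the interior of $\bar S$ for $n\ge1$, and $x_n$ converges to a solution $x^*\in\bar S$ of (1.1). The polynomial $\frac12Kt^2-\varphi(\Delta_n)t+g(\Delta_n)d_n$ has real roots, and its least root bounds the error:

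$$r_n\le\gamma_n=\frac{2g(\Delta_n)d_n}{\varphi(\Delta_n)+\sqrt{\varphi(\Delta_n)^2-2Kg(\Delta_n)d_n}} . \tag{2.5}$$

We call $\gamma_n$ the Moret–Yamamoto bound. It is the best member of the chain in [20] which requires no further Lipschitz constants.

Multiplying $F$ and $A$ by $A(x_0)^{-1}$, we assume from now on that $Y=X$ and $A(x_0)=I$. Since $\sigma Kt^*\le1-\ell-m$, we have

$$1\ge g(t)\ge\varphi(t)\ge K(t^*-t),\qquad 0\le t\le t^*. \tag{2.6}$$

Moreover, (2.2) and (2.3) give

$$\|F'(x)-I\|\le1-\varphi(\|x-x_0\|),\qquad \|A(x_n)^{-1}\|\le 1/g(\Delta_n). \tag{2.7}$$

If $d_n=0$, then $x_n=x^*$ and there is nothing to estimate. We therefore consider only indices with $d_n>0$. In asymptotic statements we assume this for all $n$.

The *data at step $n$* consist of $D_0$, $x_0$, the constants in (2.1)–(2.3), and the values $F(x_k)$, $A(x_k)$ for $0\le k\le n$. Let $Z_n$ be the set of limits of (1.2) for all pairs $(\tilde F,\tilde A)$ which satisfy (2.1)–(2.4) and have the same data at step $n$ as $(F,A)$. The least upper bound for $r_n$ which can be guaranteed from these data is

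$$U_n=\sup_{x\in Z_n}\|x-x_n\| .$$

We say that the assumptions hold *with margin* $\delta\in(0,1)$ if (2.1)–(2.4) hold and (2.1)–(2.3) remain true when their right sides are multiplied by $1-\delta$. Suppose that $2\sigma K\eta<(1-\ell-m)^2$ and that $\bar S$ has positive distance from the complement of $D_0$. Then a margin can always be obtained by raising the constants slightly.

## 3. Two Principles for Estimating $Z_n$

Let $\mathcal P_n$ be the set of real vectors $p=(p_0,\dots,p_n)$ with $\sum p_k=1$. For $p\in\mathcal P_n$ put

$$w_n(p)=A(x_n)^{-1}\sum_{k=0}^np_kF(x_k),\qquad z_n(p)=\sum_{k=0}^np_kx_k-w_n(p),$$

$$R_n(p)=\Big(\frac{\gamma_n}{d_n}-1\Big)\|w_n(p)\|+\frac{K\gamma_n}{2g(\Delta_n)d_n}\sum_{k=0}^{n-1}|p_k|\,\gamma_k\|x_k-x_n\| . \tag{3.1}$$

These quantities depend only on the data at step $n$.

**Theorem 3.1.** Under (2.1)–(2.4), the following statements hold.

(i) $r_{n+1}\le(1-d_n/\gamma_n)\,r_n$.

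(ii) $\|x^*-z_n(p)\|\le R_n(p)$ for every $p\in\mathcal P_n$.

(iii) The minima

$$R_n=\min_{p\in\mathcal P_n}R_n(p),\qquad \omega_n=\min_{p\in\mathcal P_n}\{\|z_n(p)-x_n\|+R_n(p)\}$$

are attained. If $z_n$ denotes $z_n(p)$ at a minimizer of $R_n(p)$, then

$$Z_n\subseteq\bar S(z_n,R_n),\qquad R_n\le\gamma_n-d_n,\qquad U_n\le\omega_n\le\min(\gamma_n,\ r_n+2R_n).$$

*Proof.* Put

$$J=\int_0^1F'(x_n+t(x^*-x_n))\,dt,\qquad B=I-A(x_n)^{-1}J .$$

Then $Je_n=F(x_n)$ and $e_{n+1}=Be_n$. The equation for $\gamma_n$ reads $\varphi(\Delta_n)-\frac12K\gamma_n=g(\Delta_n)d_n/\gamma_n$. Hence (2.1), (2.3), (2.5) and (2.7) imply

$$\|B\|\le\frac{m+M\Delta_n+\frac12K\gamma_n}{g(\Delta_n)}=1-\frac{d_n}{\gamma_n}. \tag{3.2}$$

This proves (i) and shows that $\|(I-B)^{-1}\|\le\gamma_n/d_n$.

Next let $v_k=F(x_k)-Je_k$. Since $v_k=F(x_k)-F(x_n)-J(x_k-x_n)$, we have

$$v_k=\int_0^1\{F'(x_n+t(x_k-x_n))-F'(x_n+t(x^*-x_n))\}(x_k-x_n)\,dt,$$

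so that $\|v_k\|\le\frac12K\gamma_k\|x_k-x_n\|$. Furthermore,

$$
\begin{aligned}
(I-B)(z_n(p)-x^*)&=A(x_n)^{-1}\sum p_kJe_k-w_n(p)+Bw_n(p)\\
&=Bw_n(p)-A(x_n)^{-1}\sum p_kv_k .
\end{aligned}
$$

Taking norms gives (ii).

By (i), $x_k\ne x_n$ for $k<n$. Thus $R_n(p)\to\infty$ as $p\to\infty$ in $\mathcal P_n$, and both minima are attained. Applying (ii) to all pairs with the same data gives $Z_n\subseteq\bar S(z_n,R_n)$ and $U_n\le\omega_n$. For $p=(0,\dots,0,1)$ we have $z_n(p)=x_{n+1}$ and $R_n(p)=\gamma_n-d_n$. Therefore $R_n\le\gamma_n-d_n$ and $\omega_n\le\gamma_n$. Lastly, $\omega_n\le\|z_n-x_n\|+R_n\le r_n+2R_n$. Q.E.D.

Both minimizations are convex. In $\mathbb R^j$ with the maximum norm they are linear programs. They need not be solved exactly, since every $p\in\mathcal P_n$ gives a valid enclosure.

The two members of Yamamoto's chain which precede $\gamma_n$ use a Lipschitz constant of $A(x_n)^{-1}F'$ on a ball containing $x_n$ and $x^*$ ($n\ge1$). If such a constant is available, it replaces $K/g(\Delta_n)$ in (3.2). Then (ii) holds with the corresponding bound in place of $\gamma_n$, so these two members are special cases as well.

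To measure $R_n$ we introduce

$$\rho_n(p)=\Big\|\sum_{k=0}^np_ke_k\Big\|+\frac1{r_0}\sum_{k=0}^n|p_k|r_k^2,\qquad \rho_n=\min_{p\in\mathcal P_n}\rho_n(p). \tag{3.3}$$

If the $r_k$ decrease, then

$$r_n^2/r_0\le\rho_n\le2r_n . \tag{3.4}$$

Our second principle says that a function with bounded second derivative can vanish at all the iterates and still take the value $\rho_n$ at the solution. A general Banach space has no smooth bump function with bounded support, so we use cutoffs along linear functionals.

**Theorem 3.2.** Let $x^*,x_0,\dots,x_n$ be points of a real Banach space $X$ such that $r_n>0$ and $r_{k+1}\le qr_k$ for $k<n$, where $0<q<1$. Then there are $C^2$ functions $\Phi_n,\Theta_n:X\to\mathbb R$ such that, for $0\le k\le n$,

$$\Phi_n(x_k)=0,\qquad \Phi_n(x^*)=\rho_n,$$

$$\Theta_n(x_k)=0,\qquad\Theta_n'(x_k)=0,\qquad\Theta_n(x^*)=r_n^2/r_0 .$$

Both $\Omega=\Phi_n$ and $\Omega=\Theta_n$ satisfy

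$$\|\Omega'(x)\|\le C\min\Big(1,\frac{\|x-x_0\|}{r_0}\Big),\qquad\|\Omega''(x)\|\le\frac C{r_0}\qquad(x\in X), \tag{3.5}$$

where $C$ depends only on $q$.

*Proof.* By translation and scaling, assume $x^*=0$ and $r_0=1$. Give $X\times\mathbb R^{n+1}$ the norm $\|x\|+\sum|p_k|r_k^2$. On the subspace of pairs $(\sum p_ke_k,p)$, $p\in\mathbb R^{n+1}$, the functional $\rho_n\sum p_k$ has norm at most one by (3.3). The Hahn–Banach theorem therefore gives $\xi\in X^*$ and real numbers $b_k$ with

$$\|\xi\|\le1,\qquad|b_k|\le r_k^2,\qquad\rho_n-\xi(e_k)=b_k\quad(0\le k\le n). \tag{3.6}$$

We shall remove the values $b_k$ from the affine function $\rho_n-\xi$.

Fix $q<q_1<q_2<1$ and smooth functions $\chi,\psi:\mathbb R\to[0,1]$ such that

$$\chi=1\text{ on }(-\infty,q],\qquad\chi=0\text{ on }[q_1,\infty),$$

$$\psi=0\text{ on }(-\infty,q_2],\qquad\psi=1\text{ on }[1,\infty).$$

Choose $u_k\in X^*$ with $\|u_k\|=1/r_k$ and $u_k(e_k)=1$. Then $u_k(e_j)\le q$ for $j>k$. Define

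$$\Pi_k(x)=\prod_{j<k}\chi(u_j(x)),\qquad\Psi_k(x)=\psi(u_k(x))\,\Pi_k(x).$$

The function $\Pi_k$ vanishes near $e_j$ for $j<k$. It equals one at $0$ and at $e_j$ for $j\ge k$. Consequently $\Psi_k(e_k)=1$, while $\Psi_k(e_j)=0$ for $j\neq k$ and $\Psi_k(0)=0$.

The support of $\Psi_k$ lies in the closed set

$$\{x:\ u_k(x)\ge q_2,\ \ u_j(x)\le q_1\text{ for all }j<k\},$$

and these sets are pairwise disjoint. Since $\sum_{j\le k}\|u_j\|\le1/((1-q)r_k)$, the product rule gives

$$\|\Psi_k^{(i)}(x)\|+\|\Pi_{k+1}^{(i)}(x)\|\le Cr_k^{-i},\qquad i=1,2 . \tag{3.7}$$

Let $\tau$ be a fixed smooth function on $\mathbb R$ with compact support and $\tau(t)=t$ for $|t|\le2$. Put

$$\Phi_n(x)=\chi(u_0(x))\,\tau(\rho_n-\xi(x))-\sum_{k=1}^nb_k\Psi_k(x),\qquad\Theta_n(x)=r_n^2\,\Pi_{n+1}(x).$$

The required values follow from (3.4) and (3.6). Near any point, at most one term of the sum is nonzero. Hence (3.6) and (3.7) bound the first and second derivatives of both functions by a constant depending only on $q$. Both functions vanish near $x_0$, and (3.5) follows. Q.E.D.

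## 4. An Optimality Theorem for (1.2)

If $L=\ell=M=m=0$, then $F$ is affine, $A=F'$ and $x_1=x^*$. This is the trivial case which we exclude.

**Theorem 4.1.** Let (2.1)–(2.4) hold with margin $\delta$, and let $L+\ell+M+m>0$. There is a constant $c>0$, depending only on $K,L,\ell,M,m,\eta$ and $\delta$, such that the following statements hold for every $n$.

(i) The set of solutions consistent with the data satisfies

$$\bar S(x^*,cR_n)\subseteq Z_n\subseteq\bar S(z_n,R_n).$$

(ii) The best possible error bound satisfies

$$r_n+cR_n\le U_n\le\omega_n\le r_n+2R_n .$$

(iii) If $M+m>0$, then

$$c\rho_n\le R_n\le\rho_n/c .$$

In this case (i) and (ii) remain true if the whole function $A$ is added to the data.

(iv) If $M=m=0$, so that (1.2) is the Newton method, then

$$cr_n^2\le R_n\le\gamma_n-d_n\le r_n^2/c .$$

*Proof.* All constants in this proof depend only on the listed quantities.

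We first draw some consequences from the margin. Multiplying $K,L,\ell,M,m$ by $1-\delta$ leaves $\sigma$ unchanged and strictly decreases $f(t)$ for $t>0$. The least root therefore becomes $t^*-b$ for some $b>0$. Theorem 2.1, applied with the reduced constants, gives

$$\Delta_k\le t^*-b,\qquad r_0\le t^*-b,\qquad\bar S(x^*,b)\subseteq\bar S .$$

By (2.6), $g(\Delta_k)\ge\varphi(\Delta_k)\ge Kb$, so that $\gamma_k\le2d_k/(Kb)$. Theorem 3.1 (i) now yields, with $q=1-Kb/2$,

$$r_{k+1}\le qr_k,\qquad \tfrac12d_k\le r_k\le\gamma_k\le Cd_k . \tag{4.1}$$

In particular, $r_0$ is comparable to $\eta$. Also, by (2.6) and (2.7), $\|F'(x)\|\le2$ on $\bar S$.

Next we bound $R_n$ from above. We have

$$\|F(x_k)-F'(x^*)e_k\|\le\tfrac12Kr_k^2,\qquad\gamma_k\|x_k-x_n\|\le Cr_k^2\qquad(k\le n).$$

Substitution into (3.1) gives $R_n(p)\le C\rho_n(p)$. Thus

$$R_n\le C\rho_n . \tag{4.2}$$

If $M=m=0$, then $g=\varphi$, and

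$$R_n\le\gamma_n-d_n=\frac{K\gamma_n^2}{2\varphi(\Delta_n)}\le Cr_n^2 . \tag{4.3}$$

We now construct equations with the same data. By (4.1), Theorem 3.2 applies. Put $\Omega=\Phi_n$ if $M+m>0$ and $\Omega=\Theta_n$ otherwise, and let $\mu=\Omega(x^*)$. In both cases $R_n\le C\mu$ and $0<\mu\le2r_0$. Moreover, for some constant $C_1$,

$$\|\Omega'(x)\|\le C_1\min(1,\|x-x_0\|),\qquad\|\Omega''(x)\|\le C_1 .$$

Let $y$ be any point with $\|y-x^*\|\le c_1\mu$. If the constant $c_1>0$ is small enough, then $\|y-x^*\|\le b/2$ and $\Omega(y)\ge\mu/2$. Define

$$v=F(y)/\Omega(y),\qquad\tilde F(x)=F(x)-\Omega(x)v .$$

Then $\|v\|\le4c_1$, $\tilde F(y)=0$, and $\tilde F(x_k)=F(x_k)$ for $k\le n$.

If $M+m>0$, take $\tilde A=A$ and require $4c_1C_1\le\delta\min(K,M+m)$. Since $(M+m)\min(1,t)\le Mt+m$ for $t\ge0$, the margin absorbs the perturbation in (2.1) and (2.3). Condition (2.2) is unchanged.

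If $M=m=0$, take $\tilde A=\tilde F'$ and require $4c_1C_1\le\delta\min(K,L+\ell)$. The margin absorbs the perturbation in (2.1) and (2.2), and (2.3) is trivial. Here $\tilde A(x_k)=A(x_k)$, because $\Theta_n'(x_k)=0$.

In either case $(\tilde F,\tilde A)$ has the same data at step $n$ and satisfies (2.1)–(2.4). Its iterates converge to a zero $\tilde x^*\in\bar S$ of $\tilde F$. We have $\|\tilde x^*-x_0\|\le t^*$ and $\|y-x_0\|\le t^*-b/2$. By (2.6) and (2.7), the mean of $\tilde F'$ over the segment from $y$ to $\tilde x^*$ is at distance less than one from $I$. It is therefore invertible, and $\tilde x^*=y$. We have shown that

$$\bar S(x^*,c_1\mu)\subseteq Z_n\subseteq\bar S(z_n,R_n).$$

Comparing diameters gives $c_1\mu\le R_n\le C\mu$. Together with (4.2) and (4.3), this proves (i), (iii) and (iv).

The point $x^*-cR_ne_n/r_n$ belongs to $Z_n$ and is at distance $r_n+cR_n$ from $x_n$. This proves the first inequality in (ii). The others are contained in Theorem 3.1. Q.E.D.

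Thus, for the Newton method, the earlier steps can reduce the classical radius $\gamma_n-d_n$ by at most a constant factor. For an inexact derivative the situation is different.

Call a sequence of upper bounds *asymptotically exact* if its ratio to $r_n$ tends to one. The bound $\gamma_n$ need not have this property. If $e_{n+1}=-\lambda e_n+o(r_n)$ with $0<\lambda<1$, then Theorem 3.1 (i) shows that

$$\liminf_{n\to\infty}\frac{\gamma_n}{r_n}\ge\frac{1+\lambda}{1-\lambda}.$$

**Corollary 4.1.1.** Under the assumptions of Theorem 4.1, the following statements hold.

(i) If any upper bound guaranteed by the data is asymptotically exact on a given run, then so is $\omega_n$. This happens if and only if $R_n/r_n\to0$.

(ii) The bound $\omega_n$ is asymptotically exact whenever $\{e_n/r_n\}$ is relatively compact. In particular, this holds for every run if $\dim X<\infty$.

*Proof.* Part (i) follows from Theorem 4.1 (ii).

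For (ii), let $\varepsilon>0$. The vectors $e_k/r_k$ with $r_k\le\varepsilon r_0$ have a finite $\varepsilon$-net consisting of such vectors. Hence, for every large $n$, there is $k<n$ with

$$r_k\le\varepsilon r_0,\qquad\|e_n/r_n-e_k/r_k\|\le\varepsilon .$$

Put $t=r_n/r_k\le q$. Take $p_n=1/(1-t)$, $p_k=-t/(1-t)$ and all other weights zero. Then

$$\rho_n\le\frac{r_n}{1-t}\Big(\varepsilon+\frac{r_n+r_k}{r_0}\Big)\le\frac{3\varepsilon r_n}{1-q}.$$

By (4.2), $R_n/r_n\to0$. Q.E.D.

## 5. The Convergence Factor of the Optimal Enclosures

Throughout this section we assume that (2.1)–(2.4) hold with a margin, that $M+m>0$, and that $A$ is Lipschitz continuous near $x^*$. Put

$$G(x)=x-A(x)^{-1}F(x),\qquad T=I-A(x^*)^{-1}F'(x^*).$$

By (2.2) and (2.3), $\|T\|\le1-\varphi(r_0)/g(r_0)<1$. Let $\Sigma$ be the spectrum of the complexification of $T$.

With $x=x^*+e$, the remainder $N(e)=G(x)-x^*-Te$ equals

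$$A(x^*)^{-1}\{F'(x^*)e-F(x)\}+\{A(x^*)^{-1}-A(x)^{-1}\}F(x).$$

Hence $N(0)=0$ and, for small $e,e'$,

$$\|N(e)-N(e')\|\le C_0\max(\|e\|,\|e'\|)\,\|e-e'\| . \tag{5.1}$$

The assumptions of this section also hold, with new constants, at every starting point $x_0\neq x^*$ close enough to $x^*$. Indeed, take for $D_0$ a small ball about $x^*$, put $\ell=0$, choose $\|T\|<m<1$, and take $K,L,M$ large. Then $\eta$ and $t^*$ tend to zero as $x_0\to x^*$. When we vary the starting point below, $R_n$ may be formed with any constants for which the assumptions of this section hold.

For $0<\lambda<1$ define

$$E(\lambda)=\{\zeta\in\mathbb C:|\zeta|\le\lambda^2\}\cup\{\zeta\in\Sigma:|\zeta|\le\lambda\},$$

$$\kappa(\lambda)=\inf\big\{\|P\|_{E(\lambda)}^{1/j}:\ j\ge1,\ \deg P\le j,\ P(1)=1\big\}. \tag{5.2}$$

Here $P$ is a polynomial and $\|P\|_E=\max_E|P|$. Since $E(\lambda)$ is symmetric about the real axis, real polynomials suffice. Bernstein's lemma and its converse for Fekete polynomials [15, §5.5] give the classical formula

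$$\kappa(\lambda)=\exp(-\mathcal G(1)), \tag{5.3}$$

where $\mathcal G$ is the Green function, with pole at infinity, of the unbounded component of the complement of $E(\lambda)$.

**Theorem 5.1.** Under the assumptions of this section, the following statements hold.

(i) If $\lambda=\limsup r_n^{1/n}>0$, then

$$\lambda^2\le\limsup_{n\to\infty}R_n^{1/n}\le\kappa(\lambda)\le\lambda .$$

The last inequality is strict unless $\Sigma$ contains the whole circle $|\zeta|=\lambda$.

(ii) Let the spectral radius $\lambda$ of $T$ be positive, and let $\varepsilon>0$. There is a ball about $x^*$ in which, for a dense set of starting points, $r_n^{1/n}\to\lambda$ and

$$\kappa(\lambda)-\varepsilon\le\liminf_{n\to\infty}R_n^{1/n}\le\limsup_{n\to\infty}R_n^{1/n}\le\kappa(\lambda).$$

If $G$ is affine near $x^*$, this also holds with $\varepsilon=0$.

*Proof.* By Theorem 4.1 (iii), we may replace $R_n$ by $\rho_n$. Constants may now depend on the run, but not on $n$.

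(i) The first inequality follows from (3.4). For the second, work in the complexification of $X$ and put

$$H(\zeta)=\sum_{k\ge0}\zeta^{-k-1}e_k,\qquad W(\zeta)=e_0+\sum_{k\ge0}\zeta^{-k-1}(e_{k+1}-Te_k).$$

The function $H$ is holomorphic for $|\zeta|>\lambda$ and satisfies $(\zeta-T)H(\zeta)=W(\zeta)$ there. By (5.1), $W$ is holomorphic for $|\zeta|>\lambda^2$. Therefore $(\zeta-T)^{-1}W(\zeta)$ extends $H$ holomorphically to the whole complement of $E(\lambda)$.

Let $\kappa'>\kappa(\lambda)$. Choose $j\ge 1$ and a real polynomial $P$ of degree at most $j$ with $P(1)=1$ and $\|P\|_{E(\lambda)}<\kappa'^{\,j}$. The set $V=\{|P|<\kappa'^{\,j}\}$ is an open neighborhood of $E(\lambda)$. It contains a circle $|\zeta|=s$ with $s>\lambda^2$. It also contains a cycle $\Gamma$, disjoint from $E(\lambda)$, which winds once about every point of $E(\lambda)$.

Write $Q(\zeta)=P(\zeta)^{\lfloor n/j\rfloor}=\sum_{k=0}^np_k\zeta^k$. Then $p\in\mathcal P_n$ and $|Q|\le C\kappa'^{\,n}$ on $V$. By Cauchy's theorem and Cauchy's estimates,

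$$\Big\|\sum p_ke_k\Big\|=\Big\|\frac1{2\pi i}\int_\Gamma Q(\zeta)H(\zeta)\,d\zeta\Big\|\le C\kappa'^{\,n},\qquad|p_k|\le C\kappa'^{\,n}s^{-k}.$$

Since $\sum s^{-k}r_k^2<\infty$, we obtain $\rho_n\le C\kappa'^{\,n}$. This proves the second inequality.

The function $\mathcal G(\zeta)-\log(|\zeta|/\lambda)$ is harmonic for $|\zeta|>\lambda$, including infinity, and is nonnegative by the minimum principle. Thus $\kappa(\lambda)\le\lambda$. If a point of $|\zeta|=\lambda$ is not in $\Sigma$, this function has a positive limit at that point. It is then positive throughout, and $\kappa(\lambda)<\lambda$.

(ii) We test polynomials at Fekete points by means of approximate eigenvectors, a device known from the linear theory (cf. Müller [12]).

Choose $s\in(\lambda^2,\lambda)$ with $\kappa(\lambda)\lambda^2/s\ge\kappa(\lambda)-\varepsilon$, and choose $q\in(\lambda,1)$ with $q^2<s$. In the affine case take instead $s=\lambda^2$, $C_0=0$ and any $q\in(\lambda,1)$.

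An equivalent norm changes $r_n$ and $\rho_n$ only by bounded factors, so we may assume $\|T\|<q$. Choose $a>0$ so small that (5.1) holds for $\|e\|,\|e'\|\le a$, that $G$ is a contraction of $\bar S(x^*,a)$ with constant $q$, and that

$$C_0a\sum_{j=0}^{n}s^{-j-1}q^{2j}\le\frac18\qquad\text{for all }n. \tag{5.4}$$

Every run starting in this ball converges to $x^*$. It satisfies $\limsup r_n^{1/n}\le\lambda$, by (5.1) and because $\|T\|$ is arbitrarily close to $\lambda$ in suitable equivalent norms.

Let $E_s=\Sigma\cup\{|\zeta|\le s\}$. For each $n\ge1$ choose $n+1$ points $\zeta_{n,i}\in\partial E_s$ which maximize the modulus of the Vandermonde determinant. Their Lagrange basis polynomials are bounded by one on $\partial E_s$, and hence on $E_s$. Therefore

$$\|Q\|_{E_s}\le(n+1)\max_i|Q(\zeta_{n,i})|\qquad(\deg Q\le n). \tag{5.5}$$

Let $\Lambda_n$ consist of the points $\zeta_{n,i}$ of modulus greater than $s$, together with one point of $\Sigma$ of modulus $\lambda$. It has at most $n+2$ elements, all in $\partial\Sigma$.

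Boundary points of the spectrum are approximate eigenvalues of the adjoint. Hence, for each $\zeta\in\Lambda_n$, there are a real-linear map $\xi=\xi_{n,\zeta}:X\to\mathbb C$ and a unit vector $u_{n,\zeta}\in X$ with

$$\|\xi\|=1,\qquad\|\xi T-\zeta\xi\|\le\tau_n=\frac{s^{2n}}{8n},\qquad|\xi(u_{n,\zeta})|\ge\frac12 .$$

Regard $Y=Y_{n,\zeta}=\zeta^{-n}\xi(e_n)$ as a function of $e_0$. Since $e_{j+1}=Te_j+N(e_j)$, we have, for $0\le k\le n$,

$$\zeta^kY-\xi(e_k)=\sum_{j=k}^{n-1}\zeta^{k-j-1}\{\xi(N(e_j))+(\xi T-\zeta\xi)e_j\}. \tag{5.6}$$

The map $e_0\mapsto e_j$ has Lipschitz constant $q^j$, and $r_j\le aq^j$. Taking $k=0$ in (5.6), we see that $Y-\xi$ has Lipschitz constant at most

$$\sum_{j<n}s^{-j-1}(C_0aq^{2j}+\tau_n)\le\frac14 . \tag{5.7}$$

We now choose a starting point at which all but finitely many of the $Y_{n,\zeta}$ are not too small. Let $\|y\|<a$ and put

$$e_0=y+\alpha\sum_{n\ge1}n^{-3}\sum_{\zeta\in\Lambda_n}t_{n,\zeta}\,u_{n,\zeta},$$

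where the $t_{n,\zeta}$ are independent and uniformly distributed on $[-1,1]$. Then $\|e_0-y\|\le5\alpha$. We take $\alpha>0$ as small as we please, with $\|y\|+5\alpha<a$.

Fix all variables except $t=t_{n,\zeta}$. By (5.7),

$$|Y(t)-Y(t')|\ge\tfrac14\alpha n^{-3}|t-t'| .$$

Consequently the event $|Y_{n,\zeta}|\le n^{-6}$ has probability at most $4n^{-3}/\alpha$. These probabilities are summable over $n$ and $\zeta\in\Lambda_n$. By the Borel–Cantelli lemma, almost surely

$$|Y_{n,\zeta}|\ge n^{-6}\qquad\text{for all large }n\text{ and all }\zeta\in\Lambda_n . \tag{5.8}$$

The starting points which satisfy (5.8) are thus dense in the ball. Fix one of them.

Taking $|\zeta|=\lambda$ in (5.8) gives $r_n\ge n^{-6}\lambda^n$ for large $n$. Hence no $r_k$ vanishes, $r_n^{1/n}\to\lambda$, and

$$\lambda^k\le C(k+1)^6r_k\qquad(k\ge0). \tag{5.9}$$

Since $s<\lambda$, we also have $s^n\le r_n\le r_k$ for large $n$ and $k\le n$. Using $r_j\le q^{j-k}r_k$ and (5.4) in (5.6), we obtain

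$$|\zeta^kY-\xi(e_k)|\le\frac{r_k^2}{8a}+s^nr_k\le Cr_k^2 . \tag{5.10}$$

Let $p\in\mathcal P_n$ minimize (3.3), and put $Q(\zeta)=\sum p_k\zeta^k$. By (5.10), $|Q(\zeta)Y_{n,\zeta}|\le C\rho_n$ for $\zeta\in\Lambda_n$. With (5.8) this gives

$$|Q(\zeta)|\le Cn^6\rho_n\qquad(\zeta\in\Lambda_n).$$

For $|\zeta|\le s$, (5.9) gives

$$|Q(\zeta)|\le(s/\lambda^2)^n\sum|p_k|\lambda^{2k}\le Cn^{12}(s/\lambda^2)^n\rho_n .$$

Since $E(\lambda)\subseteq E_s$, we conclude from (5.2) and (5.5) that

$$\kappa(\lambda)^n\le\|Q\|_{E_s}\le Cn^{13}(s/\lambda^2)^n\rho_n .$$

Thus $\liminf\rho_n^{1/n}\ge\kappa(\lambda)\lambda^2/s$. This is the required lower estimate, also in the affine case. The upper estimate follows from (i). Q.E.D.

In particular, suppose that $r_n^{1/n}\to\lambda>0$ and that $\Sigma$ does not contain the circle $|\zeta|=\lambda$. Then $\omega_n/r_n$ tends to one geometrically, in any dimension.

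**Corollary 5.1.1.** Under the assumptions of this section, the following statements hold.

(i) If $T$ is compact and $\lambda=\limsup r_n^{1/n}>0$, then $\limsup R_n^{1/n}=\lambda^2$.

(ii) If $\Sigma=[0,\lambda]$ or $\Sigma=[-\lambda,\lambda]$ with $\lambda>0$, then $\kappa=\kappa(\lambda)\in(0,1)$ is determined by

$$\frac{\kappa+\kappa^{-1}}2=1+\frac{2(1-\lambda)(1-\lambda^3)}{\lambda(1+\lambda)^2}\qquad\text{or}\qquad\frac{\kappa+\kappa^{-1}}2=1+\frac{(1-\lambda)(1-\lambda^3)}{\lambda(1+\lambda^2)},$$

respectively. In both cases $\log\kappa/\log\lambda\to\sqrt3$ as $\lambda\to1$.

*Proof.* (i) Here $E(\lambda)$ is the union of a disc and a finite set. Let $P_0$ be a polynomial which vanishes on the finite set, with $P_0(1)=1$. Using $\zeta^jP_0(\zeta)$ in (5.2) and letting $j\to\infty$ gives $\kappa(\lambda)\le\lambda^2$. Now apply Theorem 5.1 (i).

(ii) The map $\zeta\mapsto\zeta+\lambda^4/\zeta$ takes the complement of $E(\lambda)$ conformally onto the complement of an interval $[\alpha,\beta]$. Here $\beta=\lambda+\lambda^3$, and $\alpha=-2\lambda^2$ or $\alpha=-\beta$, respectively. The Green function of an interval gives

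$$\cosh\mathcal G(1)=1+\frac{2(1+\lambda^4-\beta)}{\beta-\alpha},$$

which yields the two formulas by (5.3). As $\lambda\to1$, both right sides equal $1+\frac32(1-\lambda)^2(1+o(1))$. Hence $\mathcal G(1)\sim\sqrt3\,(1-\lambda)$. Q.E.D.

For a linear equation with $\Sigma=[0,\lambda]$, Chebyshev extrapolation has the much smaller factor $(1-\sqrt{1-\lambda})/(1+\sqrt{1-\lambda})$ when $\lambda$ is near one. For nonlinear iterations, the corresponding estimate is recovered in [17] in the limit where the starting point approaches $x^*$ and the number of steps is fixed. Corollary 5.1.1 describes the other limit, in which the starting point is fixed and the number of steps grows.

One may ask whether an extrapolation rule can do better if it is not required to certify its result. Adding one scalar equation to (1.1) rules this out. The diagonal argument below is of the kind used by Delahaye and Germain-Bonne [6].

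**Theorem 5.2.** Let a run satisfy the assumptions of this section, and give $X\times\mathbb R$ the maximum norm. Let an arbitrary deterministic rule assign a point $\hat z_n\in X\times\mathbb R$ to the data at step $n$ of an iteration in that space. Let $\beta_n>0$ and $\beta_n\to0$. Then there is a $C^2$ function $\Omega:X\to\mathbb R$ such that the pair

$$\hat F(x,y)=(F(x),\,y-\Omega(x)),\qquad\hat A(x,y)=\operatorname{diag}(A(x),1),$$

with starting point $(x_0,0)$, has the following properties.

(i) It satisfies (2.1)–(2.4) on $D_0\times\mathbb R$ with the same constants and margin. Its errors have the same upper root limit as $r_n$, and its linearized iteration has spectrum $\Sigma\cup\{0\}$.

(ii) Its solution $\hat x^*=(x^*,\Omega(x^*))$ satisfies $\|\hat z_n-\hat x^*\|\ge\beta_n\rho_n$ for infinitely many $n$.

*Proof.* We take

$$\Omega=a\sum_{j\ge1}\varepsilon_j2^{-j}\Phi_{n_j},\qquad\varepsilon_j=\pm1,$$

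with $\Phi_n$ from Theorem 3.2. By (3.5), the series defines a $C^2$ function with $\Omega(x_0)=0$. We can fix $a>0$, independently of the indices and signs, so that

$$\|\Omega''(x)\|\le(1-\delta)K,\qquad\|\Omega'(x)\|\le(1-\delta)(M\|x-x_0\|+m).$$

Then (2.1)–(2.4) hold with margin $\delta$. The iterates are $(x_n,y_n)$ with $y_{n+1}=\Omega(x_n)$, so $|y_{n+1}-\Omega(x^*)|\le Cr_n$. The linearized iteration is block triangular with diagonal blocks $T$ and $0$. This proves (i).

Choose increasing indices $n_j$ such that

$$\beta_{n_j}\le a2^{-j-1},\qquad\rho_{n_{j+1}}\le\tfrac12\rho_{n_j}.$$

The functions $\Phi_{n_i}$ with $i\ge j$ vanish at $x_0,\dots,x_{n_j}$. Hence $\hat z_{n_j}$ depends only on $\varepsilon_1,\dots,\varepsilon_{j-1}$. We may therefore choose $\varepsilon_j$ recursively so that

$$a\sum_{i\le j}\varepsilon_i2^{-i}\rho_{n_i}$$

differs from the last coordinate of $\hat z_{n_j}$ by at least $a2^{-j}\rho_{n_j}$. The remaining terms of $\Omega(x^*)$ have total modulus at most $a2^{-j-1}\rho_{n_j}$. Thus

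$$\|\hat z_{n_j}-\hat x^*\|\ge a2^{-j-1}\rho_{n_j}\ge\beta_{n_j}\rho_{n_j}.$$

Q.E.D.

Apply Theorem 5.2 with $\beta_n=1/(n+1)$ to a run from Theorem 5.1 (ii). The added equation leaves $E(\lambda)$ unchanged. Hence every deterministic extrapolation rule has convergence factor at least $\kappa(\lambda)-\varepsilon$ on some fixed equation with this set $E(\lambda)$. By Theorem 5.1 (i), the points $z_n$ have factor at most $\kappa(\lambda)$ on all these equations, and they are computed without knowledge of $\Sigma$ or $\lambda$.

We close with two restrictions on the lower estimates. They concern what can be inferred from a run of (1.2), and do not apply to methods which evaluate $F$ at extrapolated points. Also, the constant $c$ obtained in Theorem 4.1 tends to zero with the margin, and we make no optimality claim when the margin is zero.
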